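# Off-Policy Evaluation in Markov Decision Processes under a Budget of Overrides

Claude

*Autonomous unpublished manuscript*

## Abstract

When the stationary distributions of two policies overlap only weakly, the long-run value of one may not be estimable at the parametric rate from a trajectory of the other. Mehrabi and Wager showed that, under geometric mixing with overlap exponent $\delta<1$, truncating the distribution ratio gives mean-squared error $T^{-2\delta/(1+\delta)}$. We determine how far this can be improved by an experimenter who may override the behavior policy in $n$ of the $T$ periods. For every geometrically mixing process, we prove a lower bound over all adaptive designs. It equals the variance bound for importance weighting when the weights are truncated at their upper $(n+1)/T$ quantile. Given the distribution ratio, a design that completes rare excursions under the target policy attains the bound for all $n\le T/\log T$. The worst-case rate is $T^{-2\delta/(1+\delta)}(n+1)^{-(1-\delta)/(1+\delta)}$. We also obtain sharp rates for overrides scheduled in advance and for several target policies. At $n=0$, our bound shows that truncation is rate-optimal for each individual transition law, and that the logarithm in the known rate at $\delta=1$ is necessary.

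## 1 Introduction

Dynamic treatment policies are often assessed from one long trajectory collected under a different policy, such as the randomization protocol of a mobile health trial. In a Markov decision process (MDP), the difficulty of this task depends on the ratio $\omega=p_e/p_b$ between the stationary state distributions of the evaluation and behavior policies. When $\omega$ is bounded, doubly robust estimators achieve mean-squared error of order $1/T$ (Kallus and Uehara, 2022; Liao et al., 2022).

Mehrabi and Wager (2024) treat unbounded ratios. Suppose that action probability ratios are at most $e^{\zeta}$ and that the mixing time is $t_0$. They show that $\omega$ then has tails of order at most $x^{-1-\delta}$, where $\delta=1/(\zeta t_0)$. Given accurate nuisance estimates, their truncated doubly robust (TDR) estimator has error $T^{-2\delta/(1+\delta)}$ for $\delta<1$, and $\log T/T$ for $\delta=1$. The first rate matches a worst-case lower bound of Hu and Wager (2023), while the second leaves a logarithmic gap.

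That lower bound presumes that the protocol is followed in every period. Yet the slow rate is caused by states that the protocol visits only a handful of times, so a few well-placed departures from it could matter a great deal.

In this paper, we allow $n$ such *overrides* and characterize their value up to constants. Let $\tau_n$ be the upper $(n+1)/T$ quantile of $\omega$ under $p_b$. Our findings are as follows.

- For every transition law satisfying the mixing and overlap conditions, no design has worst-case error of smaller order than $T^{-1}\mathbb E_{p_b}[(\omega\wedge\tau_n)^2]$, and this order is attainable. In effect, $n$ overrides remove the bias from truncating the $n$ largest weights, and they can do no more.
- When $\delta<1$, any diverging budget beats the passive minimax rate, but the rate $1/T$ requires a budget proportional to $T$. When $\delta=1$, the rate is $T^{-1}\log(2+T/(n+1))$, which closes the logarithmic gap.
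- When $\delta<1$, overrides whose times are fixed in advance do not improve the rate until $n\gg T^{\delta/(1+\delta)}$. With $m$ evaluation policies, an adaptive budget $n$ is worth $n/m^{1+\delta}$, which is less than an equal share.

Our lower bounds hold for all $n\le T$, even if the transition law is known. Our upper bounds hold for $n\le T/\log T$. Like TDR, they take an estimate of $\omega$ as input, although none is needed in strongly regenerative MDPs. We do not treat discounted rewards or chains without uniform mixing.

### 1.1 Related work

The closest papers are Mehrabi and Wager (2024) and Hu and Wager (2023), both of which study passively collected data. We use the tail bound of the former and build on the reset chain of the latter. In multi-armed bandits, Ma et al. (2022) show that a version of the Switch estimator of Wang et al. (2017) is minimax for each pair of policies. Our case $n=0$ is a counterpart of their result for MDPs.

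Several authors choose the data-collection policy to reduce evaluation error, including Hanna et al. (2017), Zhu and Kveton (2022), and Douglas et al. (2026). Glynn et al. (2020) use Poisson's equation to derive efficient adaptive designs for two Markov chains on a fixed finite state space. There, every state receives a positive fraction of the sample, whereas we study $o(T)$ interventions and unbounded ratios. Supplementing logged data with targeted samples has also been studied in policy learning (Xie et al., 2021; Wagenmaker and Pacchiano, 2023) and in classification under covariate shift (Kpotufe and Martinet, 2021).

Our design borrows two ideas from simulation. One is to decompose a stationary mean into cycles and change the sampling law within a cycle (Heidelberger, 1995). The other is to estimate a sum by one randomly chosen, reweighted term (McLeish, 2011; Rhee and Glynn, 2015).

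## 2 Off-policy evaluation with overrides

We observe states, actions and rewards $(S_t,A_t,R_t)$ for $0\le t<T$, together with $S_T$. The state space is standard Borel, the action space is finite, and the policies $\pi_b$ and $\pi_e$ are known. Their state transition kernels are $P_b$ and $P_e$.

**Assumption 1** (time-invariant MDP). Given the past and $(S_t,A_t)$, the variables $R_t\in[-1,1]$ and $S_{t+1}$ are independent draws from fixed kernels $p_r(\cdot\mid S_t,A_t)$ and $p_s(\cdot\mid S_t,A_t)$.

**Assumption 2** (policy overlap). We have $\pi_e(a\mid s)\le C\pi_b(a\mid s)$ for all $s,a$, where $C=e^\zeta>1$.

**Assumption 3** (geometric mixing). For $P\in\{P_b,P_e\}$ and all $s,s'$, we have $d_{\mathsf{TV}}(P(s,\cdot),P(s',\cdot))\le\lambda$, where $\lambda=e^{-1/t_0}$.

**Assumption 4** (stationary start). The initial state is drawn from $p_b$.

Thus $\lambda=C^{-\delta}$ and $P_e\le CP_b$. We write $\eta_t=\pi_e(A_t\mid S_t)/\pi_b(A_t\mid S_t)$ and $p(f)=\int f\,dp$, and we let $\|f\|$ be the norm in $L^2(p_b)$. Implicit constants depend only on $\zeta$, $t_0$ and, where it appears, the constant $c_1$ of Assumption 5.

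Let $r_e(s)$ be the mean reward of $\pi_e$ in state $s$. The estimand and the differential value functions are
$$
\theta=p_e(r_e),\qquad V_e=\sum_{k\ge0}(P_e^kr_e-\theta),\qquad Q_e(s,a)=\mathbb E[R+V_e(S')\mid s,a]-\theta .
$$

**Definition 1** (budget). A *design* draws $A_t$ from a distribution $\pi_t$ that may depend on the history through $S_t$ and on independent randomness. Period $t$ is an *override* if $\pi_t\ne\pi_b(\cdot\mid S_t)$. The design has *budget* $n$ if the expected number of overrides is at most $n$ under every reward kernel. It is *scheduled* if overrides can occur only in a deterministic set of at most $n$ periods.

For fixed $(p_s,\pi_b,\pi_e)$, define
$$
\mathsf R(T,n)=\inf\ \sup_{p_r}\ \mathbb E\big[(\hat\theta-\theta)^2\big].
$$
The infimum is over designs with budget $n$ and over estimators, and both may depend on $p_s$.

### 2.1 Review: What mixing implies

Let $P$ be either kernel and let $p$ be its stationary law. Assumption 3 gives
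$$
|P^kh-p(h)|\le\lambda^k\quad(0\le h\le1),\qquad \|P^kf-p(f)\|_{L^2(p)}\le2\lambda^{k/2}\|f\|_{L^2(p)}. \tag{1}
$$
The second bound follows by Riesz–Thorin interpolation, since $f\mapsto P^kf-p(f)$ has norm at most $2$ on $L^1(p)$ and at most $2\lambda^k$ on $L^\infty(p)$. In particular, $V_e$ and $Q_e$ are bounded.

Let $X_t$ be a fixed function of $(S_t,A_t,R_t,S_{t+1})$ along a stationary trajectory of either policy. Summing covariances with (1) yields
$$
\operatorname{Var}\Big(\frac1k\sum_{t<k}X_t\Big)\lesssim\frac{\mathbb E[X_0^2]}k. \tag{2}
$$

**Lemma 2.1** (Mehrabi and Wager, 2024, Theorem 4.1). *Under Assumptions 1–4, $p_b(\omega\ge x)\lesssim x^{-1-\delta}$ for all $x>0$.*

Integrating this bound, and then optimizing $p_e(E)\le xp_b(E)+p_e(\omega>x)$ over $x$, gives
$$
p_e(\omega>x)\lesssim x^{-\delta},\qquad p_e(E)\lesssim p_b(E)^{\delta/(1+\delta)}\quad\text{for every measurable }E. \tag{3}
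$$

## 3 A lower bound for adaptive designs

For $0\le n\le T$, define
$$
\tau_n=\inf\Big\{x\ge1:\ p_b(\omega>x)\le\frac{n+1}T\Big\},\qquad v_n=p_b\big((\omega\wedge\tau_n)^2\big).
$$
These quantities satisfy
$$
v_n\ge p_b\big((\omega\wedge1)^2\big)\gtrsim1,\qquad (n+1)\tau_n^2\lesssim Tv_n. \tag{4}
$$
For the first claim, (3) provides a constant $x_0\ge1$ with $p_e(\omega\le x_0)\ge1/2$, and so $p_b(\omega\wedge1)\ge1/(2x_0)$. The second claim follows from the first if $\tau_n=1$. Otherwise it follows from $p_b(\omega\ge\tau_n)\ge(n+1)/T$.

Our lower bound needs only the Hellinger constraint
$$
\mathbb E\sum_{t<T}d_t^2\le2n,\qquad d_t^2=\sum_a\Big(\sqrt{\pi_t(a)}-\sqrt{\pi_b(a\mid S_t)}\Big)^2. \tag{5}
$$
Every design with budget $n$ satisfies (5). The constraint also admits designs that slightly alter the randomization probabilities in all $T$ periods.

**Theorem 3.1.** *Fix any $(p_s,\pi_b,\pi_e)$ satisfying Assumptions 1–4, and let $0\le n\le T$. For every design satisfying (5) and every estimator,*
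$$
\sup_{p_r}\mathbb E\big[(\hat\theta-\theta)^2\big]\gtrsim\frac{v_n}T .
$$

*Proof.* The main step is to show that overrides cannot compound into a large number of visits to rare states.

**Lemma 3.2.** *Under (5), every measurable $h$ with values in $[0,1]$ satisfies*
$$
\mathbb E\sum_{t\le T}h(S_t)\lesssim Tp_b(h)+n+1 .
$$

The proof is in Appendix A.

Let $\mathbb P_u$ be the law of the data when rewards take values $\pm1$ with mean $u(S_t)\in[0,1/2]$. Then $\theta=p_e(u)$. The design and the transition kernel are the same under $\mathbb P_0$ and $\mathbb P_u$, so the chain rule gives
$$
\mathsf{KL}(\mathbb P_0\,\|\,\mathbb P_u)=-\frac12\,\mathbb E_0\sum_{t<T}\log\big(1-u(S_t)^2\big)\le\mathbb E_0\sum_{t<T}u(S_t)^2 .
$$
By Pinsker's inequality and Le Cam's two-point argument,
$$
\mathbb E_0\sum_{t<T}u(S_t)^2\le\frac12\quad\Longrightarrow\quad\max_{\mathbb P\in\{\mathbb P_0,\mathbb P_u\}}\mathbb E\big[(\hat\theta-\theta)^2\big]\ge\frac{p_e(u)^2}8. \tag{6}
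$$

Take $u=c\,(\omega\wedge\tau_n)/\sqrt{Tv_n}$ for a small constant $c$. By (4), we have $u\le1/2$. Lemma 3.2 with $h=(\omega\wedge\tau_n)^2/\tau_n^2$ gives
$$
\mathbb E_0\sum_{t<T}u(S_t)^2\lesssim c^2\,\frac{Tv_n+(n+1)\tau_n^2}{Tv_n}\lesssim c^2 .
$$
Hence (6) applies when $c$ is small enough. Finally, $p_e(u)=p_b(\omega u)\ge c\sqrt{v_n/T}$. ∎

## 4 The excursion-completed doubly robust estimator

Truncation is biased because it underweights states where $\omega$ is large. Our design waits until the behavior policy enters this region, and then lets the evaluation policy complete the excursion. The weight does not grow during the excursion.

Fix estimates $\hat\omega\ge0$ and $\widehat Q$ learned on a separate sample, and put $\widehat V(s)=\sum_a\pi_e(a\mid s)\widehat Q(s,a)$. Given thresholds $1\le\tau\le\tau'$ and an integer $m\ge1$, let
$$
H=\{\hat\omega>\tau\},\qquad G=\{\hat\omega>\tau'\},\qquad \ell=\Big\lceil\frac{32\,T}{(1-\lambda)(n+1)}\Big\rceil,\qquad B=\Big\lfloor\frac T{6m\ell}\Big\rfloor .
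$$
For a single evaluation policy, we take $m=1$ and $G=H$. The general form is used in Section 5, where $m$ policies share the trajectory and each has its own $H$ and $G$.

**Algorithm 1** (excursion completion).

1. Follow $\pi_b$ for the first $T_0=\lceil T/2\rceil$ periods.
2. From the remaining periods, give each evaluation policy $B$ disjoint blocks of length $3\ell$. The middle $\ell$ periods of a block form its *window*. A period $t$ in the window is an *entry* if $S_t\notin H$ and $S_{t+1}\in H$.
3. At the start of each block, draw an independent integer $J\ge1$ with $\mathbb P(J=j)=1/(j(j+1))$.
4. If a $J$-th entry occurs, say at time $\sigma$, follow $\pi_e$ in periods $\sigma+1,\dots,\sigma+D$. Here $D$ is the number of consecutive periods spent in $H$ from $\sigma+1$ on, capped at $\ell$.
5. Follow $\pi_b$ in all other periods.

For a function $\phi$, write $\phi_t=\phi(S_t,A_t,R_t,S_{t+1})$. Each block contributes
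$$
Y(\phi)=J(J+1)\,\hat\omega(S_\sigma)\,\eta_\sigma\sum_{k=1}^D1_G(S_{\sigma+k})\,\phi_{\sigma+k},
$$
or zero if there is no $J$-th entry. Define
$$
\widehat L(\phi)=\frac1{T_0}\sum_{t<T_0}\hat\omega(S_t)1_{G^c}(S_t)\,\eta_t\phi_t+\frac1{B\ell}\sum_{j=1}^BY_j(\phi), \tag{7}
$$
omitting the second term if $B=0$. With $\psi_t=R_t+\widehat V(S_{t+1})-\widehat Q(S_t,A_t)$, our estimator is
$$
\hat\theta^{\mathsf{EC}}=\widehat L(\psi)\big/\widehat L(1),
$$
projected onto $[-1,1]$, with the convention $0/0=0$.

### 4.1 Guarantees for long-run average reward estimation

We measure the errors of the inputs by
$$
\Xi=\|(\hat\omega-\omega)1_{G^c}\|,\qquad K^2=\mathbb E_{p_b\otimes\pi_b}\big[(\widehat Q-Q_e)^2\big],\qquad K_\infty=\|\widehat Q-Q_e\|_\infty .
$$

**Assumption 5** (inputs). We have $0\le n\le T/\log T$ and $\Xi\le1/4$. For a constant $c_1$, we have $K_\infty\le c_1$ and $p_b(H)\le c_1(n+1)/T$.

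From now on, upper bounds are stated for $T$ larger than a constant depending on $\zeta$, $t_0$ and $c_1$.

**Theorem 4.1.** *Under Assumptions 1–5, Algorithm 1 has budget $n$. If $m=1$ and $\tau'=\tau$, then*
$$
\mathsf{MSE}\big(\hat\theta^{\mathsf{EC}}\big)\lesssim\frac{p_b((\omega\wedge\tau)^2)}T+\frac{(n+1)\tau^2}{T^2}+\Xi^2\Big(K^2+K_\infty^2\frac{n+1}T\Big).
$$

*Proof.* We keep $m$ and $\tau'$ general until the last step. By (3) and Assumption 5, $p_e(H)\le(1-\lambda)/2$ for large $T$. Put $\bar\lambda=(1+\lambda)/2$. Then (1) and the choice of $\ell$ give
$$
P_e1_H\le\bar\lambda,\qquad \ell\,p_b(H)\lesssim1,\qquad \lambda^\ell\le\bar\lambda^\ell\le T^{-8}. \tag{8}
$$
Each block therefore uses at most $2/(1-\lambda)$ overrides in expectation. There are at most $T/(6\ell)$ blocks, so the total is at most $(n+1)/96$. This is at most $n$ when $n\ge1$, and there are no blocks when $n<1$.

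For bounded $f$, let
$$
z_f=\sum_{k\ge0}(1_HP_e)^k(1_Gf),\qquad z=z_1,
$$
where $1_HP_e$ applies $P_e$ and then multiplies by $1_H$. Thus $z(s)$ is the expected number of visits to $G$ before leaving $H$, under $\pi_e$ started at $s$. By (8), we have $z\le1_H/(1-\bar\lambda)$ and $\|z\|\lesssim\ell^{-1/2}$. Define
$$
L(f)=p_b(\hat\omega1_{G^c}f)+p_b(\hat\omega1_{H^c}P_ez_f),\qquad \bar\phi(s)=\mathbb E_{\pi_e}[\phi_t\mid S_t=s].
$$
The next two lemmas, proved in Appendices B and C, bound the systematic and random errors of (7).

**Lemma 4.2.** *For bounded $f$,*
$$
|L(f)-p_e(f)|\le\Xi\big(\|f\|+\sqrt C\,\|f\|_\infty\|z\|\big).
$$

**Lemma 4.3.** *If $|\phi|\le1$, then*
$$
\mathbb E\big[(\widehat L(\phi)-L(\bar\phi))^2\big]\lesssim\mathcal E:=\frac{p_b(\hat\omega^21_{G^c})}T+\frac{m\tau^2\|z\|}{T\sqrt\ell}+\frac{\tau^2}{T^2}.
$$

Lemma 4.2 gives $L(1)\ge1/2$ for large $T$. Considering separately whether or not $\widehat L(1)\ge1/4$, we obtain
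$$
(\hat\theta^{\mathsf{EC}}-\theta)^2\le16\,\widehat L(\psi-\theta)^2+64\big(\widehat L(1)-L(1)\big)^2. \tag{9}
$$

Let $g=\widehat V-V_e$. The Bellman equation gives $\bar\psi-\theta=P_eg-g$, which has mean zero under $p_e$. By Jensen's inequality and policy overlap, $\|g\|^2\le CK^2$ and $\|P_eg\|^2\le C\|g\|^2$. Also, $\|P_eg-g\|_\infty\le2K_\infty$, and $\psi-\theta$ is bounded by a constant. Applying both lemmas to (9) yields
$$
\mathsf{MSE}\big(\hat\theta^{\mathsf{EC}}\big)\lesssim\mathcal E+\Xi^2\Big(K^2+K_\infty^2\frac{n+1}T\Big). \tag{10}
$$

Now take $m=1$ and $G=H$. The last two terms of $\mathcal E$ are $O((n+1)\tau^2/T^2)$. On $H^c$ we have $\hat\omega\le(\omega\wedge\tau)+|\hat\omega-\omega|$. Together with (4), this gives $p_b(\hat\omega^21_{H^c})\lesssim p_b((\omega\wedge\tau)^2)$. ∎

The nuisance term vanishes when either input is exact. It reduces to the product $K^2\Xi^2$ found for TDR when $n+1\lesssim TK^2$. With the exact ratio, the upper and lower bounds coincide.

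**Corollary 4.4.** *For every $(p_s,\pi_b,\pi_e)$ satisfying Assumptions 1–4 and every $0\le n\le T/\log T$,*
$$
\mathsf R(T,n)\asymp\frac1T\,\mathbb E_{p_b}\big[(\omega(S)\wedge\tau_n)^2\big].
$$
*At $n=0$, this rate is also attained by TDR with $\hat\omega=\omega$, $\widehat Q=0$ and constant truncation level $\tau_0$.*

*Proof.* For the first claim, combine Theorem 3.1 with Theorem 4.1 at $\hat\omega=\omega$, $\widehat Q=0$ and $\tau=\tau_n$, and use (4).

For the second, the error of TDR is the ratio of the sample averages of $(\omega(S_t)\wedge\tau_0)\eta_t(R_t-\theta)$ and $(\omega(S_t)\wedge\tau_0)\eta_t$. By (2), both averages have variance $O(v_0/T)$. Their means are within $2p_e(H)$ of $0$ and $1$ respectively, where $H=\{\omega>\tau_0\}$. Lemma 4.2 with $G=H$ and $f=1_H$ gives
$$
p_e(H)=p_b(\omega1_{H^c}P_ez)\le C\tau_0\,p_b(z)\lesssim\tau_0/T\lesssim\sqrt{v_0/T}.
$$
The argument for (9) completes the proof. ∎

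For $T/\log T<n\le T$, Theorem 3.1 remains sharp to within a factor $\log T$. Indeed, the smaller budget $n'=T/\log T$ already has $v_{n'}\le\tau_{n'}\le\log T$ by Markov's inequality.

## 5 Mixing-implied rates of convergence

We now take the worst case over transition laws and ask three questions:

1. How much does a given budget improve the minimax rate?
2. Must the overrides be timed adaptively?
3. Can the same overrides serve several evaluation policies?

Consider $m$ evaluation policies, each satisfying Assumptions 2 and 3, with values $\theta_1,\dots,\theta_m$. Let
$$
\mathfrak R_m(T,n)=\sup\ \inf\ \sup_{p_r}\ \max_{i\le m}\mathbb E\big[(\hat\theta_i-\theta_i)^2\big].
$$
The outer supremum is over state spaces, finite action spaces, transition laws and policies. The infimum is over designs with budget $n$ and estimators. Define $\mathfrak R_m^{\rm sch}$ in the same way using scheduled designs.

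**Corollary 5.1.** *For $0\le n\le T/\log T$,*
$$
\mathfrak R_1(T,n)\asymp
\begin{cases}
T^{-\frac{2\delta}{1+\delta}}\,(n+1)^{-\frac{1-\delta}{1+\delta}},&0<\delta<1,\\[2pt]
T^{-1}\log\big(2+T/(n+1)\big),&\delta=1,\\[2pt]
T^{-1},&\delta>1.
\end{cases}
$$
*The lower bounds hold for all $n\le T$.*

*Proof.* Lemma 2.1 gives $\tau_n\lesssim(T/(n+1))^{1/(1+\delta)}$ and $v_n\lesssim1+\int_1^{\tau_n}x^{-\delta}\,dx$.

For the reverse inequalities, use the chain of Hu and Wager (2023) on the states $\{0,1,2,\dots\}$. Action 1 moves the state up by one with probability $\lambda$, and all other transitions lead to $0$. Let $\pi_e(1\mid s)=1$ and $\pi_b(1\mid s)=1/C$. Then $p_e(k)=(1-\lambda)\lambda^k$ and $p_b(k)=(1-\lambda/C)(\lambda/C)^k$, so $p_b(\omega>x)\asymp x^{-1-\delta}$ for $x\ge1$. Apply Theorem 3.1 and Corollary 4.4. ∎

The next theorem answers the other two questions. Its proof closes this section.

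**Theorem 5.2.** *Let $0<\delta<1$, $m\ge1$ and $1\le n\le T/\log T$. Then*
$$
\mathfrak R_m(T,n)\asymp T^{-\frac{2\delta}{1+\delta}}\Big(1+\frac n{m^{1+\delta}}\Big)^{-\frac{1-\delta}{1+\delta}},
$$
$$
\mathfrak R_m^{\rm sch}(T,n)\asymp\min\Big\{T^{-\frac{2\delta}{1+\delta}},\ T^{-\delta}\Big(\frac mn\Big)^{1-\delta}\Big\}.
$$
*The lower bounds hold for all $1\le n\le T$.*

For example, take $\delta=1/2$, $m=1$ and $n=T^{1/3}$. Scheduled overrides leave the passive rate $T^{-2/3}$ unchanged, while adaptive overrides achieve $T^{-7/9}$. At the other extreme, if $m\ge T^{1/(1+\delta)}$, even full control of every action cannot improve the rate of Mehrabi and Wager.

Call an MDP *strongly regenerative* if there is a known state $s^*$ that every policy under consideration reaches in one step, from any state, with probability at least $1-\lambda$. Both lower-bound examples in this section have this property. For this class, no side information is needed, as we show in Appendix D.

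**Corollary 5.3.** *In strongly regenerative MDPs, the adaptive rates in Corollary 5.1 and Theorem 5.2 are attained without nuisance estimates or knowledge of the transition law.*

### 5.1 Proof of Theorem 5.2

Set
$$
\tau_*=\begin{cases}m(T/n)^{1/(1+\delta)}\wedge T^{1/(1+\delta)}&\text{for adaptive designs},\\ (mT/n)\wedge T^{1/(1+\delta)}&\text{for scheduled designs}.\end{cases}
$$
In both cases, we must show that the risk has order $\tau_*^{1-\delta}/T$.

**The example.** The risk is nondecreasing in $m$, and $\tau_*\asymp T^{1/(1+\delta)}$ once $m\ge\lfloor T^{1/(1+\delta)}\rfloor$. For the lower bound we may therefore assume $m\le T^{1/(1+\delta)}$, so that $\tau_*\ge m$. Put
$$
k=1+\lfloor\log_C(\tau_*/m)\rfloor,\qquad q=\lceil\log_C(2m)\rceil .
$$
Then $C^k\asymp\tau_*/m$ and $C^q\asymp m$.

Actions are vectors $a\in\{0,1\}^m$, and $\pi_b$ draws independent Bernoulli$(1/C)$ coordinates. The states consist of a stem $0,1,\dots,k$ and branch states $(j,U)$, with $1\le j\le q$ and $U\subseteq\{1,\dots,m\}$. We identify $k$ with $(0,\{1,\dots,m\})$.

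In every period, the chain moves to $0$ with probability $1-\lambda$. Otherwise it moves as follows:

- from $s<k$, to $s+1$ if $a_1=1$, and to $0$ if $a_1=0$;
- from $(j,U)$ with $j<q$, to $(j+1,\{i\in U:a_i=1\})$;
- from $(q,U)$, to $0$.

Policy $i$ is $\pi_b$ conditioned on $a_1=1$ in states $s<k$, and conditioned on $a_i=1$ elsewhere. Assumptions 2 and 3 hold. The stationary mass that policy $i$ gives to its leaf $x_i=(q,\{i\})$ is
$$
p_i(x_i)=p_i(0)\lambda^{k+q}(1-C^{-q})^{m-1}\ge\tfrac12(1-\lambda)\lambda^{k+q}\gtrsim\tau_*^{-\delta}. \tag{11}
$$

**Lower bounds.** Let $N(s)$ count visits to $s$ before time $T$. We claim that, with zero-mean rewards,
$$
\mathbb E_0N(k)\lesssim T(\lambda/C)^k\asymp T(m/\tau_*)^{1+\delta}. \tag{12}
$$
For adaptive designs, this follows from Lemma 3.2, because $p_b(k)\le(\lambda/C)^k$ and $T(m/\tau_*)^{1+\delta}\ge n\ge1$.

For scheduled designs, extend the trajectory to negative times as a stationary $\pi_b$-trajectory. Let $j_t$ be the number of scheduled periods among $t-k,\dots,t-1$. Reaching $k$ at time $t$ requires $k$ consecutive upward moves, so $\mathbb P_0(S_t=k)\le(\lambda/C)^kC^{j_t}$. Convexity gives $C^{j_t}\le1+j_tC^k/k$, and $\sum_tj_t\le nk$. Hence
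$$
\mathbb E_0N(k)\le(\lambda/C)^k(T+nC^k).
$$
Since $C^k\lesssim\tau_*/m\le T/n$, this proves (12).

Whatever actions are taken, a visit to $k$ reaches depth $q$ of the branch with probability $\lambda^q\asymp m^{-\delta}$. At most one further leaf visit can arise from the initial state. Thus $\sum_i\mathbb E_0N(x_i)\le\lambda^q\mathbb E_0N(k)+1$, and some $i$ satisfies
$$
\mathbb E_0N(x_i)\lesssim m^{-1-\delta}\,T(m/\tau_*)^{1+\delta}+1\lesssim T\tau_*^{-1-\delta}.
$$
Apply (6) to policy $i$ with $u=c\,(\tau_*^{1+\delta}/T)^{1/2}1_{\{x_i\}}$ for a small constant $c$. By (11), the risk is at least $p_i(u)^2/8\gtrsim\tau_*^{1-\delta}/T$.

**Adaptive upper bound.** If $\tau_*=T^{1/(1+\delta)}$, use no overrides and apply Corollary 5.1 to each policy. Otherwise, run Algorithm 1 with exact ratios, $\widehat Q=0$, $\tau=(T/n)^{1/(1+\delta)}$ and $\tau'=m\tau=\tau_*$. Then $\ell\asymp\tau^{1+\delta}$, and Lemma 2.1 verifies Assumption 5. For each policy,
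$$
p_b(G)\lesssim m^{-1-\delta}/\ell,\qquad p_e(G)\lesssim m^{-\delta}.
$$

We bound $\|z\|$ term by term. Let $j_0=\lceil\log_Cm\rceil$. For $j\le j_0$, (1) gives $P_e^j1_G\le p_e(G)+\lambda^j\lesssim\lambda^j$, and policy overlap gives $p_b(P_e^j1_G)\le C^jp_b(G)$. Therefore
$$
\|(1_HP_e)^j1_G\|^2\lesssim C^{(1-\delta)j}\,m^{-1-\delta}/\ell .
$$
For $j>j_0$, the pointwise bound at $j_0$ and (8) give
$$
(1_HP_e)^j1_G\lesssim m^{-\delta}\bar\lambda^{\,j-j_0}1_H .
$$
Summing both geometric series yields $\|z\|\lesssim m^{-\delta}\ell^{-1/2}$. By (10) and Lemma 2.1, the risk is at most a constant times
$$
\frac{\tau_*^{1-\delta}}T+\frac{m^{1-\delta}\tau^2}{T\ell}+\frac{\tau^2}{T^2}\lesssim\frac{\tau_*^{1-\delta}}T .
$$

**Scheduled upper bound.** We may again assume $\tau_*<T^{1/(1+\delta)}$. Then $\tau_*=mT/n$ and $\ell':=\lfloor n/(2m)\rfloor\gtrsim T^{\delta/(1+\delta)}$. After the first $T_0$ periods, run each evaluation policy for $2\ell'$ periods.

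For each policy, let $G=\{\omega>\tau_*\}$. Estimate $p_e(r_e1_{G^c})$ by the first term of (7), with $\hat\omega=\omega$ and $\phi_t=R_t$. This estimate is unbiased and has variance $O(\tau_*^{1-\delta}/T)$. Estimate $p_e(r_e1_G)$ by averaging $R_t1_G(S_t)$ over the last $\ell'$ periods of that policy's run. By (1)–(3), its mean-squared error is at most a constant times
$$
p_e(G)/\ell'+\lambda^{\ell'}\lesssim\tau_*^{-\delta}m/n+1/T\lesssim\tau_*^{1-\delta}/T .
$$
Adding the two estimates completes the proof. ∎

## A Proof of Lemma 3.2

Fix $x\in[0,1]$. Let $\mathcal H$ be the class of measurable $h$ with $0\le h\le1$ and $p_b(h)\le x$, and put
$$
M=\sup_{h\in\mathcal H}\mathbb E\sum_{t\le T}h(S_t)\le T+1 .
$$
We will bound $M$ in terms of $\sqrt M$.

For $h\in\mathcal H$, let $F=\sum_{k\ge0}(P_b^kh-p_b(h))$, so that $F-P_bF=h-p_b(h)$. Set $b=4/(1-\sqrt\lambda)^2$. By (1), we have $F^2\le b$ and $p_b(F^2)\le bx$. Hence both $F^2/b$ and $P_b(F^2)/b$ belong to $\mathcal H$. Telescoping gives
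$$
\sum_{t\le T}\big(h(S_t)-p_b(h)\big)=F(S_0)-P_bF(S_T)+\sum_{t<T}\big(F(S_{t+1})-P_bF(S_t)\big).
$$

Let $\mathcal F_t$ be the information available just before $A_t$ is drawn, and write $F_a=\int F\,dp_s(\cdot\mid S_t,a)$. Factor $\pi_t-\pi_b$ as a difference of squares. The Cauchy–Schwarz and Jensen inequalities then give
$$
\begin{aligned}
\mathbb E[F(S_{t+1})\mid\mathcal F_t]-P_bF(S_t)&=\sum_a\big(\pi_t(a)-\pi_b(a\mid S_t)\big)F_a\\
&\le d_t\Big(2\,\mathbb E[F(S_{t+1})^2\mid\mathcal F_t]+2P_b(F^2)(S_t)\Big)^{1/2}.
\end{aligned}
$$
Sum over $t$ and take expectations. By Cauchy–Schwarz, (5) and the definition of $M$, the result is at most $(2n)^{1/2}(4bM)^{1/2}$. Taking the supremum over $h$ gives
$$
M\le(T+1)x+2\sqrt b+\sqrt{8bnM}.
$$
Since $\sqrt{8bnM}\le M/2+4bn$, we conclude that $M\le2(T+1)x+4\sqrt b+8bn$. ∎

## B Proof of Lemma 4.2

By definition, $z_f=1_Gf+1_HP_ez_f$. Integrating against $p_e$ and using $p_e(z_f)=p_e(P_ez_f)$ gives $p_e(1_Gf)=p_e(1_{H^c}P_ez_f)$. Consequently,
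$$
L(f)-p_e(f)=p_b\big((\hat\omega-\omega)1_{G^c}f\big)+p_b\big((\hat\omega-\omega)1_{H^c}P_ez_f\big).
$$
Apply Cauchy–Schwarz to each term. For the second, use $H^c\subseteq G^c$, $|z_f|\le\|f\|_\infty z$ and $\|P_ez\|^2\le C\|z\|^2$. ∎

## C Proof of Lemma 4.3

The first term of (7) has mean $p_b(\hat\omega1_{G^c}\bar\phi)$. By (2), its variance is $O(p_b(\hat\omega^21_{G^c})/T)$. It remains to compare the second term with
$$
\mu=p_b(\hat\omega1_{H^c}P_ez_{\bar\phi}).
$$

If $B=0$, then $1/\ell<6m/T$. Since $z$ vanishes outside $H$,
$$
\mu^2\le C^2\tau^2p_b(z)^2\le C^2\tau^2p_b(H)\|z\|^2\lesssim\tau^2\ell^{-3/2}\|z\|\lesssim\frac{m\tau^2\|z\|}{T\sqrt\ell}.
$$
We may thus assume $B\ge1$, so that $\ell\le T$ and $B\ge T/(12m\ell)$.

**A stationary window.** First suppose that the state at the start of the window has law $p_b$, and write $\mathbb E^\circ$ for the resulting expectation. Run a $\pi_b$-trajectory through the whole window. Let $I_t$ indicate an entry at $t$, and let $N_t$ count entries up to and including $t$. Let $Z_t$ be the sum in the definition of $Y(\phi)$, computed along a fresh $\pi_e$-trajectory from $S_{t+1}$.

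The design follows $\pi_b$ through its $J$-th entry. Hence $Y=Y(\phi)$ has the law of
$$
\sum_tI_t\,1\{N_t=J\}\,J(J+1)\,\hat\omega(S_t)\eta_tZ_t ,
$$
in which at most one term is nonzero. Averaging over $J$ gives
$$
\mathbb E^\circ Y=\sum_t\mathbb E^\circ\big[I_t\hat\omega(S_t)\eta_tZ_t\big],\qquad
\mathbb E^\circ Y^2=\sum_t\mathbb E^\circ\big[N_t(N_t+1)I_t\hat\omega(S_t)^2\eta_t^2Z_t^2\big].
$$
The cap on $D$ makes $\mathbb E[Z_t\mid S_{t+1}]$ differ from $z_{\bar\phi}(S_{t+1})$ by at most $\bar\lambda^\ell/(1-\bar\lambda)$. Thus $\mathbb E^\circ Y/\ell=\mu+O(\tau T^{-8})$.

Next, $|Z_t|$ is at most the number of visits to $G$ before leaving $H$. Expanding the square of this count and using the Markov property gives
$$
\mathbb E[Z_t^2\mid S_{t+1}]\le2\|z\|_\infty\,z(S_{t+1}).
$$
Let $N$ be the total number of entries in the window. Since $\hat\omega(S_t)\le\tau$ at an entry, Cauchy–Schwarz yields
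$$
\mathbb E^\circ Y^2\lesssim\tau^2\sum_t\mathbb E^\circ\big[N_t^2I_t\,z(S_{t+1})\big]\le\tau^2\big(\mathbb E^\circ N^5\big)^{1/2}\sqrt\ell\,\|z\|.
$$

By (1) and (8), a $\pi_b$-trajectory from any state makes at most $b'=\ell p_b(H)+1/(1-\lambda)\lesssim1$ expected visits to $H$ in $\ell$ periods. Ordering five visit times and applying the Markov property at each gives $\mathbb E^\circ N^5\le5!\,(b')^5$. Therefore $\mathbb E^\circ Y^2\lesssim\tau^2\sqrt\ell\,\|z\|$.

**The actual blocks.** Each window is preceded by $\ell$ periods of $\pi_b$. Given the history before the block, the state at the start of the window is therefore within $T^{-8}$ of $p_b$ in total variation. Also, $|Y|\le2C\tau T^3$, because a $J$-th entry requires $J\le\ell$. The conditional first and second moments of $Y_j$ thus differ from their stationary values by $O(\tau T^{-5})$ and $O(\tau^2T^{-2})$.

After subtracting their conditional means, the $Y_j$ are orthogonal. Hence
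$$
\mathbb E\Big[\Big(\frac1{B\ell}\sum_jY_j-\mu\Big)^2\Big]\lesssim\frac{\tau^2\sqrt\ell\,\|z\|}{B\ell^2}+\frac{\tau^2}{T^2}\lesssim\frac{m\tau^2\|z\|}{T\sqrt\ell}+\frac{\tau^2}{T^2}.
$$
∎

## D Proof of Corollary 5.3

Replace the state by the sequence of states and actions since the most recent visit to $s^*$. The augmented process is a strongly regenerative MDP with the same $C$, $\lambda$ and policy values.

The stationary law of such a sequence is $p(s^*)$ times the law of the corresponding path from $s^*$. The transition factors cancel between policies. The augmented distribution ratio is therefore $\kappa w$, where $w$ is the product of the $\eta_t$ since the last visit, and
$$
\kappa=\frac{p_e(s^*)}{p_b(s^*)}\in\big[1-\lambda,\ (1-\lambda)^{-1}\big].
$$

Run Algorithm 1 with $\hat\omega=w$, $\widehat Q=0$, $\tau=(T/(n+1))^{1/(1+\delta)}$ and $\tau'=m\tau$. Neither the design nor $\hat\theta^{\mathsf{EC}}$ changes if $\hat\omega$, $\tau$ and $\tau'$ are all multiplied by $\kappa$. The procedure thus coincides with one that uses the exact ratio and thresholds of the same order. For $m=1$, Theorem 4.1 and Lemma 2.1 give the rates of Corollary 5.1. For general $m$, the adaptive upper bound in Section 5.1 applies, again using no overrides when $\tau_*=T^{1/(1+\delta)}$.

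Finally, $w$ is observable only after the first visit to $s^*$. We therefore follow $\pi_b$ for $\lceil t_0\log T\rceil$ periods and run the procedure on the remaining horizon, with budget $n/2$. If $s^*$ has not been visited in the initial periods, we make no overrides and report $0$. This event has probability at most $1/T$, and so adds at most $4/T$ to the mean-squared error. ∎
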